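# The depth of linear-size neural networks for the effective conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective conductance of a medium on a periodic $n^d$ grid is a basic test for neural-network surrogates. Khoo, Lu and Ying approximated it with $O(n^2)$ layers and suggested that multigrid would give $O(1)$ layers at optimal size. We study worst-case approximation by networks with $O(n^d)$ connections, for $d\ge2$, fixed contrast and accuracy, and $n\to\infty$ through powers of two. Let $\alpha$ be the inverse Ackermann function. Whatever its wiring, weights and continuous activations, such a network with fewer than $\alpha(n)-2$ layers is asymptotically no more accurate than one neuron reading the mean coefficient. Conversely, $O(\alpha(n))$ ReLU layers reach any fixed accuracy. For local networks, whose subdomains exchange few numbers relative to their volume, we also find the dependence on the accuracy $\epsilon$. When smooth activations are allowed and the size constant is large enough in terms of $\epsilon$, the optimal depth lies between $\alpha(n)(\log_2\log\frac1\epsilon-O(1))$ and $\alpha(n)(2\log_2\log\frac1\epsilon+O(1))$.

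## 1 Introduction

A surrogate for a PDE with uncertain coefficients is evaluated many times. Ideally one evaluation costs about as much as reading the coefficient field and takes few sequential steps. For a neural network, this means linear size and small depth.

Khoo, Lu and Ying [1] represented the effective conductance by unrolling steepest descent, with $O(n^2/\epsilon)$ layers of width $O(n^d)$. They suggested that a multigrid preconditioner would give $O(1)$ layers and an optimal parameter count, and left this for future work. Later constructions emulate better solvers: Neumann series for dense matrices [2], conjugate-gradient-type iterations [3], and multigrid [4]. The last has linear cost per cycle, but each cycle takes on the order of $\log n$ layers. To our knowledge, no lower bound excluded constant depth. Since the output is one number, needed only to fixed accuracy, a network might avoid solving the PDE altogether.

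Our results, for networks with $O(n^d)$ connections and $d\ge2$, are as follows.

- Constant depth is impossible. For arbitrary wiring, improving on the worst-case error of the classical arithmetic and harmonic mean bounds by a fixed amount takes $\alpha(n)-2$ layers for large $n$.
- For local networks, this price recurs each time the error is squared. The depth is at least about $\alpha(n)\log_2\log(1/\epsilon)$.
- Local networks with a smooth activation attain this bound within a factor of two. ReLU networks attain depth $O(\alpha(n)\log(1/\epsilon))$.

Inverse-Ackermann trade-offs are known for superconcentrators [5, 6] and prefix computations [7]. The closest lower bound we know is that of Koucký, Pudlák and Thérien [8], who combine such graph arguments with communication complexity for single-output Boolean functions. Recent wire bounds for sigmoid networks [9] also concern Boolean functions. Our setting differs because a wire carries a real number, the activations are arbitrary, and the target is insensitive to small sets of inputs. We replace counting by a Borsuk–Ulam argument, a tool familiar from nonlinear widths [10], and apply it to laminates [11].

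Section 2 describes the problem and the networks. Section 3 states the theorems and explains the lower bounds. Section 4 constructs the networks, and Section 5 concludes. The remaining proofs are in the supplementary material.

## 2 The parametric PDE problem and the networks

### 2.1 Effective conductance

Fix $d\ge2$, a unit vector $\xi\in\mathbb R^d$, and $0<\lambda_0<\lambda_1$. Put $\kappa=\lambda_1/\lambda_0$, $n=2^L$, $\Lambda=\mathbb Z_n^d$ and $N=n^d$. The value $f_i(x)$ of a vector field lives on the edge $\{x,x+e_i\}$, and a coefficient $a\in[\lambda_0,\lambda_1]^\Lambda$ multiplies it by $(a_x+a_{x+e_i})/2$. Let $\langle f,g\rangle=N^{-1}\sum_xf(x)\cdot g(x)$ and $(\nabla u)_i(x)=u(x+e_i)-u(x)$. The quantity studied in [1] is
$$A_{\rm eff}(a)=\min_u\,\langle\xi+\nabla u,\;a(\xi+\nabla u)\rangle .$$

For an antisymmetric matrix field $\Psi$, let $(\operatorname{curl}\Psi)_i(x)=\sum_j(\Psi_{ij}(x)-\Psi_{ij}(x-e_j))$. Constants, gradients and curls are mutually orthogonal. Hence $\langle\xi+\nabla u,\xi+\tau\rangle=1$ for every curl $\tau$, and Cauchy–Schwarz gives
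$$A_{\rm eff}(a)\ge\langle\xi+\tau,\;a^{-1}(\xi+\tau)\rangle^{-1}.\tag{1}$$

Take $u=0$ and $\tau=0$, and use $1/y\le(\lambda_0+\lambda_1-y)/(\lambda_0\lambda_1)$ on $[\lambda_0,\lambda_1]$. With $\bar a$ the mean of $a$, we get a form of the Wiener bounds [11]:
$$\frac{\lambda_0\lambda_1}{\lambda_0+\lambda_1-\bar a}\le A_{\rm eff}(a)\le\bar a.\tag{2}$$
For fields with values in $\{\lambda_0,\lambda_1\}$, the left side is the harmonic mean. The maximum half-width of this interval over $\bar a$ is
$$\epsilon_*=\tfrac12\big(\sqrt{\lambda_1}-\sqrt{\lambda_0}\big)^2 .$$
So one neuron, mapping $\bar a$ to the midpoint of (2), has error at most $\epsilon_*$.

### 2.2 Networks

A *network of depth $D$* has nodes in layers $0,\dots,D$. Layer $0$ holds the inputs $a_x$ and layer $D$ holds the output $h(a)$. Wires go from lower to higher layers and may skip layers. Each non-input node computes
$$z_v=\sigma_v\Big(\sum_{u\to v}\varphi_{uv}(z_u)\Big),$$
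with arbitrary continuous $\sigma_v,\varphi_{uv}:\mathbb R\to\mathbb R$. This includes Kolmogorov–Arnold networks. A *$\sigma$-network* is the usual special case, with linear wires, biases, one activation $\sigma$ and an affine output.

The *error* is $\max_a|h(a)-A_{\rm eff}(a)|$. The *size* is the number of wires. Size measures evaluation cost, so a shared weight counts each time it is used.

Let $C$ be a positive integer. A network is *$C$-local* if its size is at most $CN$ and its nodes can be placed at sites of $\Lambda$, each input at its own site, as follows. Every dyadic cube $Q$ has a set $\partial Q$ of nodes containing an endpoint of each wire between $Q$ and its complement, and
$$\sum_{Q\text{ of side }\ell}|\partial Q|\le\frac{CN}{\log_2\ell},\qquad \ell=2,4,\dots,n.\tag{3}$$
This is a weak surface-to-volume condition. For a bounded-stencil convolution, a pooling layer over disjoint cubes of any size, or a geometric multigrid V-cycle, the sum is $O(N/\ell)$.

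Finally, let $F_0(t)=2^t$ and $F_{j+1}(t)=F_j^{\circ t}(t)$, where $\circ t$ denotes $t$-fold iteration. Put $\alpha(n)=\min\{j:F_j(2)\ge n\}$. We use the monotonicity of $F_j(t)$ in both variables, and
$$F_j(t)\le F_{j+1}(2)\quad\text{for }t\le2^{j+2},\tag{4}$$
which holds because $F_j(2)\ge2^{j+2}$.

## 3 Theoretical limits of deep neural-network representation

Constants may depend on $d,\lambda_0,\lambda_1$ throughout.

**Theorem 1 (arbitrary wiring).** *For every $\epsilon<\epsilon_*$ there is an integer $c$ such that any network of size at most $CN$, depth $D$ and error at most $\epsilon$ satisfies*
$$n<F_{D+1}\big((cCD)^3\big).$$
*In particular, for fixed $C$ and all large $n$, we have $D\ge\alpha(n)-2$.*

The threshold $\epsilon_*$ is sharp by (2). The restriction $d\ge2$ is needed, since in one dimension $A_{\rm eff}$ is a harmonic mean.

To describe smaller errors, put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \epsilon_k=\frac{2\sqrt{\lambda_0\lambda_1}\,\rho^{2^k}}{1-\rho^{2^{k+1}}}.$$

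**Theorem 2 (local networks).** *Fix $k\ge1$, $C$ and $\epsilon<\epsilon_k$. For all large $n$, every $C$-local network with error at most $\epsilon$ has depth greater than $k(\alpha(n)-4)$.*

**Theorem 3 (construction).** *Let $0<\epsilon\le\lambda_0$ and $k=\lceil\log_2(\kappa\ln(3\kappa\lambda_1/\epsilon))\rceil$. There are a constant $C(\epsilon)$ and an absolute constant $c_0$ such that, for every $n$, error at most $\epsilon$ is attained by*

1. *a $C(\epsilon)$-local $\sigma$-network of depth at most $2k(\alpha(n)+c_0)$, for any continuous $\sigma$ that is $C^2$ near a point where $\sigma''\ne0$;*
2. *a $C(\epsilon)$-local ReLU network of depth at most $2^{k+1}(\alpha(n)+c_0)$.*

Fix a small $\epsilon$ and any $C\ge C(\epsilon)$. Let $D_n$ be the least depth of a $C$-local network with error at most $\epsilon$. Theorems 2 and 3 give
$$\log_2\log\tfrac1\epsilon-O(1)\le\liminf_{n\to\infty}\frac{D_n}{\alpha(n)}\le\limsup_{n\to\infty}\frac{D_n}{\alpha(n)}\le2\log_2\log\tfrac1\epsilon+O(1),$$
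where the $O(1)$ terms depend only on $\lambda_0,\lambda_1$.

Here is the idea behind the lower bounds. A network of linear size and depth somewhat below $\alpha(n)$ must neglect some length scale. Neighboring blocks at that scale interact only through a few nodes of large fan-in, which we call hubs. We arrange the blocks into laminates, either parallel or perpendicular to $\xi$. A Borsuk–Ulam theorem chooses the offsets of the laminates so that every hub, including the output, takes exactly the same value in both cases. The two conductances are close to an arithmetic and a harmonic mean. This gives Theorem 1.

In a local network we can do more. Within each of many cells, the two laminates can be joined by a path along which the hubs of the first $\alpha(n)-4$ layers stay constant. The remaining layers then face the original problem on a coarser grid, with the two materials replaced by their arithmetic and harmonic means. This replacement is Heron's iteration for $\sqrt{\lambda_0\lambda_1}$. It converges quadratically, and the gap after $k$ steps is $2\epsilon_k$.

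These results are asymptotic. We have $\alpha(n)\le2$ on any grid that could be stored, and our $C(\epsilon)$ grows very fast as $\epsilon\to0$. They also concern the worst case, so they do not conflict with the experiments on independent random coefficients in [1].

## 4 Proposed network architecture

This section proves Theorem 3 from two lemmas, whose proofs are in Supplement A.

### 4.1 Architecture

Let $\Gamma$ be the orthogonal projection onto gradients and $B=I-a/\lambda_1$, so that $\|B\|\le1-1/\kappa$. The optimal field $g=\xi+\nabla u$ satisfies $\Gamma ag=0$, and therefore $g=\xi+\Gamma Bg$. This gives the classical series [11]
$$A_{\rm eff}(a)=\sum_{j\ge0}\langle a\xi,(\Gamma B)^j\xi\rangle .$$
Keeping $J=2^k$ terms costs at most $\lambda_1\kappa e^{-J/\kappa}\le\epsilon/3$.

**Replacing $\Gamma$.** A *tree* $\mathcal T$ is a translate of the dyadic hierarchy together with levels $0=j_0<\dots<j_I=L$. Level $j$ consists of the translated cubes of side $2^j$, and $E_j$ denotes averaging over them. We call level $j_i$ *generation $i$*. For a cube $Q$ of generation $i\ge1$, put
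$$\Delta_Q=1_Q(E_{j_{i-1}}-E_{j_i}),\qquad\Gamma_{\mathcal T}=\sum_Q\Delta_Q\Gamma\Delta_Q .$$
The $\Delta_Q$ are mutually orthogonal projections with sum $I-E_L$, so $\|\Gamma_{\mathcal T}\|\le1$.

**Lemma 1.** *For every odd $q\ge3$ there are $q^2$ trees, with $j_i-j_{i-1}\le2q$, such that for all $f$*
$$\operatorname{avg}_{\mathcal T}\|(\Gamma-\Gamma_{\mathcal T})f\|^2=O(q^{-1/3})\|f\|^2,$$
*uniformly in $n$.*

Representing Riesz transforms by averages of dyadic operators is due to Petermichl, Treil and Volberg [12]. Here the number of trees must not depend on $n$, and we use the shifts of Chan [13].

We have the identity
$$(\Gamma B)^j-(\Gamma_{\mathcal T}B)^j=\sum_{i<j}(\Gamma_{\mathcal T}B)^{j-1-i}(\Gamma-\Gamma_{\mathcal T})B(\Gamma B)^i .$$
The fields $B(\Gamma B)^i\xi$ do not depend on $\mathcal T$. So
$$\tilde A(a)=\operatorname{avg}_{\mathcal T}\sum_{j<J}\langle a\xi,(\Gamma_{\mathcal T}B)^j\xi\rangle\tag{5}$$
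differs from the truncated series by $O(J^2q^{-1/6})$. Fix $q$ so that this is at most $\epsilon/3$.

**Passes.** An *upward pass* takes values at sites and returns their sums over all cubes of a translated hierarchy. A *downward pass* takes values $c(P)$ on all cubes and returns $\sum_{P'\supseteq P}c(P')$ for every $P$.

Call a network *thin* if it has $O(N)$ wires and:

- its nodes are attached to cubes of the hierarchy, $O(1)$ to each;
- its wires join equal or nested cubes;
- for every $s\ge0$, all but $O(N2^{-s})$ wires have their larger cube in one of $O(2^s)$ levels.

**Lemma 2.** *Both passes are computed by thin linear networks of depth $\alpha(n)+O(1)$. Thin networks are $O(1)$-local.*

**Squaring.** We evaluate (5) by repeated squaring in a compressed format, in the spirit of hierarchical matrix arithmetic [14].

A *tree operator* on $\mathbb R^r$-valued fields is a sum $T=\sum_iT_i$, where $T_i=E_{j_{i-1}}T_iE_{j_{i-1}}$ and $T_i$ commutes with $1_Q$ for every $Q$ of generation $i$. It is stored as one matrix per cube, acting on the values at that cube's children. We represent operators as $G=UTV$, where $U$ and $V$ are pointwise multiplications by matrix fields. The operator $\Gamma_{\mathcal T}B$ has this form.

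Let $W=VU$. Let $X_i$ be the matrix field obtained by applying $T_i$ to the columns of $W$. Let $Y_i^\top$ be obtained by applying $T_i^\top$ to the columns of $W^\top$. Both are constant on cubes of generation $i-1$.

If $i<i'$, every field in the range of $T_{i'}$ is constant on cubes of generation $i$. Hence $T_iWT_{i'}=X_iT_{i'}$, and by transposition $T_{i'}WT_i=T_{i'}Y_i$. With $X=\sum X_i$ and $Y=\sum Y_i$, we obtain
$$TWT=XT+TY+\tilde T,\qquad \tilde T_i=T_iWT_i-\Big(\sum_{i'\ge i}X_{i'}\Big)T_i-T_i\sum_{i'\ge i}Y_{i'} .$$
Here $\tilde T=\sum\tilde T_i$ is again a tree operator. Therefore
$$G^2=\begin{pmatrix}UX&U&U\end{pmatrix}\operatorname{diag}(T,T,\tilde T)\begin{pmatrix}V\\YV\\V\end{pmatrix}$$
has the same format, with $r$ tripled.

One upward pass gives all averages of $W$. These determine $X_i$, $Y_i$ and $T_iWT_i$ cube by cube. One downward pass then gives $X$, $Y$ and the sums over $i'\ge i$. Applying $G$ to a field also takes one pass of each kind, and can run in parallel. Starting from $(G,g)=(\Gamma_{\mathcal T}B,\xi)$, we repeat
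$$(G,g)\mapsto(G^2,\;g+Gg)$$
$k$ times. The result is $g=\sum_{j<J}(\Gamma_{\mathcal T}B)^j\xi$.

### 4.2 Implementation

**Smooth activations.** Products are differences of squares. So (5) is computed exactly by identity and squaring nodes in depth $2k(\alpha(n)+c_0)$.

The number of trees, the number of passes and all matrix sizes are bounded in terms of $\epsilon$. Apart from the passes and the final sum, each tree uses wires only within a cube or between a cube and its children. Each tree thus contributes a thin network. Forming the edge conductances is a bounded-stencil convolution, and averaging over trees takes $q^2$ wires. The whole network is therefore $C(\epsilon)$-local.

First and second difference quotients of $\sigma$, at suitable points, approximate the identity and the square uniformly on bounded sets. Replacing each node by at most three $\sigma$-neurons changes the output by as little as we wish. This proves part 1.

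**ReLU.** For $b\in[0,1]$ and $0\le y\le y_{\max}=J\sqrt N$, put
$$b\odot y=\frac1R\sum_{i=0}^{R-1}\min\{y,\;Ry_{\max}(b-i/R)_+\}.$$
For $|y|\le y_{\max}$, put $b\odot y=b\odot y_+-b\odot y_-$. This takes $O(R)$ ReLUs in constant depth, and it satisfies $|b\odot y|\le|y|$ and $|b\odot y-by|\le|y|/R$.

Start from $g=\xi$ and iterate $g\mapsto\xi+\Gamma_{\mathcal T}(B\odot g)$ a total of $J-1$ times, using two passes each time. Then $\|g\|\le J$ throughout, so no entry exceeds $y_{\max}$. The output $\operatorname{avg}_{\mathcal T}\lambda_1\langle\xi,g-B\odot g\rangle$ is within $O(J^2/R)$ of (5). Identity nodes are differences of two ReLUs. Taking $R$ large in terms of $\epsilon$ proves part 2. ∎

## 5 Conclusion

For $d\ge2$, any fixed error below $\epsilon_*$ and a large enough size constant, the optimal depth of linear-size networks for the effective conductance is $\Theta(\alpha(n))$. For local networks with smooth activations allowed, it is of order $\alpha(n)\log\log(1/\epsilon)$. We have not closed the factor of two between our bounds. We also do not know whether Theorem 2 holds without locality, or whether ReLU networks attain its order in $\epsilon$.

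## Supplementary material: Proofs

### A. The lemmas used in the construction

**Proof of Lemma 1.** For $r,s\in\{0,\dots,q-1\}$, translate the hierarchy by $\lfloor rn/q\rfloor(1,\dots,1)$. Use the levels $0$, $L$, and all $j\equiv s\pmod q$ with $q\le j<L$.

*Reduction.* At a frequency $\theta\in(-\pi,\pi]^d\setminus\{0\}$, put $\zeta_j=1-e^{-\mathrm i\theta_j}$. A mean-zero field orthogonal to gradients has $\sum_j\zeta_j\hat f_j=0$. It is then the curl of the field with $\hat\Psi_{ij}=(\hat f_i\bar\zeta_j-\hat f_j\bar\zeta_i)/|\zeta|^2$. Thus constants, gradients and curls span all fields. Moreover, if $\mathcal D$ is $\nabla$ or $\operatorname{curl}$, every $f$ in its range has a potential $w$ with $|\hat w|=O(|\hat f|/|\theta|)$.

Both $\Gamma$ and $\Gamma_{\mathcal T}$ annihilate constants. For $f\in\operatorname{ran}\mathcal D$, the orthogonality of the $\Delta_Q$ gives
$$\|(\Gamma-\Gamma_{\mathcal T})f\|^2\le\sum_Q\operatorname{dist}(\Delta_Qf,\operatorname{ran}\mathcal D)^2.\tag{6}$$
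It suffices to bound the average of the right side when $\|f\|=1$.

*Passing to frequency bands.* Let $\Pi_j$ project onto $|\theta|_\infty\le\pi2^{-j}$, so that $\Pi_0=E_0$ and $\Pi_L=E_L$. Write $f^m=(\Pi_{m-1}-\Pi_m)f$. We use the standard estimate (compare [15])
$$\|(E_j-\Pi_j)f^m\|=O(2^{-|j-m|/2})\|f^m\|.$$
For $m>j$ it follows from Poincaré's inequality. For $m\le j$ it follows by duality, since every $g=E_jg$ satisfies
$$\|g^m\|^2\le\sum_i\|g(\cdot+2^{m-1}e_i)-g\|^2=O(2^{m-j})\|g\|^2 .$$
Young's inequality now gives $\sum_j\|(E_j-\Pi_j)f\|^2=O(1)$.

Put $f_{(i)}=(\Pi_{j_{i-1}}-\Pi_{j_i})f$. Each level other than $0$ and $L$ is used for at most one $s$. Hence $\sum_i\|(E_{j_{i-1}}-E_{j_i})f-f_{(i)}\|^2$ has average $O(1/q)$. We may therefore replace $\Delta_Qf$ by $1_Qf_{(i)}$ in (6).

*Cutting off.* The top generation contributes zero. For the others, write $f_{(i)}=\mathcal Dw_i$ with $\|w_i\|^2=O(\sum_{m\le j_i}4^m\|f^m\|^2)$. Put $\mu=q^{-1/3}$, and let $Z_i$ be the set of sites within $\mu2^{j_i}$ of a face of generation $i$.

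Choose cutoffs $\chi_Q$ supported in $Q$, vanishing within distance $2$ of its faces, equal to $1$ on $Q\setminus Z_i$, and of slope $O(2^{-j_i}/\mu)$. The discrete product rule gives
$$\sum_{Q\text{ of generation }i}\|1_Qf_{(i)}-\mathcal D(\chi_Qw_i)\|^2=O\big(\|1_{Z_i}f_{(i)}\|^2+\mu^{-2}4^{-j_i}\|w_i\|^2\big).$$

Since $q$ is odd, $rn/q$ runs through all multiples of $2^{j_i}/q$ modulo $2^{j_i}$. So each site lies in $Z_i$ for a fraction $O(\mu)$ of the shifts, while $f_{(i)}$ does not depend on the shift. The first terms, summed over $i$, thus have average $O(\mu)$. The second terms, summed over $i$ and averaged over $s$, give $O(\mu^{-2}/q)=O(\mu)$. ∎

**Proof of Lemma 2.** We adapt the recursion of [7]. Put $\alpha=\alpha(n)$ and $t=\alpha+2$. For $u\ge t$ and $i\le\alpha$, define a rooted tree $R(i,u)$ on the integers in $[u,F_i(u))$, with root $u$ and height at most $i+1$:

- $R(0,u)$ is a star.
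- $R(i+1,u)$ is the union of the trees $R(i,u_r)$, where $u_r=F_i^{\circ r}(u)$ and $0\le r<u$, together with edges from $u$ to $u_1,\dots,u_{u-1}$.

Take $R(\alpha,t)$, attach its root to $0$, add the path $0,1,\dots,t-1$, and discard vertices above $L$. The result spans all levels and has height at most $\alpha+2$. Level $u$ has $O(2^u)$ children, since for $u\ge t$ it has at most $\alpha u+2^u$.

For the upward pass, each cube sums its subcubes at the parent level. The number of wires leaving level $u$ is $O(2^uN2^{-du})=O(N2^{-u})$. The levels $u\le s$ have $O(2^s)$ children in total, so this network is thin.

For the downward pass, reverse the wires and feed $c(P)$ into the node of $P$. Each site $x$ receives $\sum_{P\ni x}c(P)$. For a cube $P$ of level $j$, pick $x\in P$ and subtract the $j$ terms with $x\in P'\subsetneq P$. This takes one more layer and $(j+1)N2^{-dj}$ wires at level $j$, so the network remains thin.

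For locality, place each node at a site of its cube. If a wire joins a dyadic cube $Q$ of side $\ell$ to its complement, then its larger cube $P$ meets $Q$ without being contained in it. Each level has $O(N/\ell)$ such pairs $(P,Q)$. For the $O(2^s)$ distinguished levels, put the nodes of these cubes $P$ into $\partial Q$. Cover the remaining wires one by one. Then $\sum_Q|\partial Q|=O(2^sN/\ell+2^{-s}N)$, which is $O(N/\sqrt\ell)$ when $2^s\approx\sqrt\ell$. ∎

### B. Tools for the lower bounds

We will declare some non-input nodes to be *hubs*, and *kill* some inputs by fixing them to a constant. The other inputs are *live*. The *support* of a non-hub node is the set of live inputs from which it can be reached by a directed path containing no hub. Its value is determined by its support and the hubs in lower layers. Supports can only shrink when hubs are added or inputs are killed.

The first lemma is a version of the degree decomposition in [5, 6].

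**Lemma 3.** *Consider layers $0,\dots,D$ of a network of size at most $CN$. For integers $i\ge0$ and $t\ge30$, there is $M\ge t$ with $F_i(M^3)\le F_{i+D}(t^3)$ and the following property. After choosing hubs of fan-in greater than $F_i(M^3)$ and killing at most $CDN/t$ inputs, all supports have size at most $M$.*

*Proof.* For $D=0$, take $M=t$. Otherwise apply the lemma with $i+1$ to the layers below $D$, obtaining $M_0$. Put $R=M_0^2$, $m_0=M_0$ and $m_{r+1}=F_i(m_r^6)$. Since $m^6\le2^m$ for $m\ge30$,
$$m_R\le F_i^{\circ2R}(M_0)\le F_{i+1}(M_0^3)\le F_{i+D}(t^3).$$

For some $r<R$, the nodes of layer $D$ with fan-in in $(m_r,m_{r+1}]$ receive at most $CN/R$ wires in total. Kill the supports of their non-hub predecessors, which costs at most $CN/M_0\le CN/t$ inputs. Declare the nodes of layer $D$ with fan-in above $m_{r+1}$ to be hubs.

All supports now have size at most $m_rM_0\le m_r^2$. Take $M=m_r^2$. Then $F_i(M^3)=m_{r+1}\le F_{i+1}(M_0^3)$, so old and new hubs have the required fan-in. ∎

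Let $p$ be prime and $\omega=e^{2\pi\mathrm i/p}$. The group $\mathbb Z_p^I$ acts on a product of unit spheres $\mathbb S^{2m_i-1}\subset\mathbb C^{m_i}$ by $r\cdot z=(\omega^{r_i}z_i)_{i\in I}$. The next lemma is a standard Borsuk–Ulam theorem (compare [16]).

**Lemma 4.** *Let $f_1,\dots,f_s$ be continuous complex functions on this product, with $f_j(r\cdot z)=\omega^{k_j\cdot r}f_j(z)$ and $0\ne k_j\in\mathbb Z_p^I$. Suppose that, for each $i$, fewer than $m_i$ of the $k_j$ have a nonzero $i$th entry. Then the $f_j$ have a common zero.*

*Proof.* The quotient is a product of lens spaces. Its mod $p$ cohomology contains $\mathbb F_p[t_i:i\in I]/(t_i^{m_i})$, where $t_i$ is the Chern class of the $i$th standard line bundle. The $f_j$ form a section of a bundle with Euler class $\pm\prod_j\sum_ik_{ji}t_i$. This is a nonzero polynomial of degree less than $m_i$ in each $t_i$. So the class is nonzero, and the section vanishes somewhere. ∎

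**Lemma 5.** *Let $(y_g)_{g\in\mathbb Z_p}$ lie in an interval, and let $S$ range over a finite set. There are continuous semialgebraic maps $\psi_S$ from $\mathbb S^{2m-1}$ to that interval with the following property. For each $z$, all but at most $2m$ indices $S$ have a phase $r_S\in\mathbb Z_p$ such that $\psi_S(\omega^gz)=y_{g+r_S}$ for all $g$.*

*Proof.* Let $\mathcal L=\bigcup_g\mathbb R\omega^g$, and choose generic complex linear forms $l_S$. Any $2m$ conditions $l_S(z)\in\mathbb R\omega^{g_S}$, for distinct $S$, force $z=0$. By compactness there is $\mu>0$ such that every unit vector $z$ has $\operatorname{dist}(l_S(z),\mathcal L)<\mu$ for fewer than $2m$ indices. On the sector $2\pi g/p\le\arg w\le2\pi(g+1)/p$, put
$$\psi(w)=y_0+(y_g-y_0)\min\{1,\operatorname{dist}(w,\mathcal L)/\mu\},$$
and take $\psi_S=\psi\circ l_S$. ∎

**Laminates.** Put $|f|^2(x)=\frac12\sum_i(f_i(x)^2+f_i(x-e_i)^2)$. Then $\langle f,af\rangle=\operatorname{avg}_xa_x|f|^2(x)$, and by convexity $\langle f,a^{-1}f\rangle\le\operatorname{avg}_xa_x^{-1}|f|^2(x)$.

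A *test pair* for a dyadic cube $Q$ consists of a gradient $\nabla u$ and a curl $\tau$, both supported on edges with both ends in $Q$. For $y\in[\lambda_0,\lambda_1]$, the *defect* $\operatorname{def}(Q,y)$ is the least $\eta\ge0$ for which some test pair satisfies
$$\operatorname{avg}_{x\in Q}a_x|\xi+\nabla u|^2(x)\le y+\eta,\qquad\operatorname{avg}_{x\in Q}a_x^{-1}|\xi+\tau|^2(x)\le y^{-1}+\eta .$$
It depends only on $a|_Q$, is always $O(1)$, and vanishes for a single site with $a_x=y$. Adding test pairs shows that it is at most the average defect over a partition of $Q$ into equal dyadic cubes. By the definition of $A_{\rm eff}$ and (1),
$$|A_{\rm eff}(a)-y|=O(\operatorname{def}(\Lambda,y)).\tag{7}$$

Fix a large power of two $K$. A *tile* is a dyadic cube of side $Kb$, divided into $K^d$ *blocks* of side $b$. Let $\nu^-=\xi$, and let $\nu^+$ be a unit vector orthogonal to $\xi$. The block $\beta$ at position $j\in\{0,\dots,K-1\}^d$ in its tile has two labels,
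$$g^\pm(\beta)=\lfloor\nu^\pm\cdot j/\sqrt K\rfloor\bmod p .$$

**Lemma 6.** *Let $y^+$ and $y^-$ be the arithmetic and harmonic means of numbers $(y_g)_{g\in\mathbb Z_p}$ in $[\lambda_0,\lambda_1]$. Partition a tile $S$ into equal dyadic cubes $P$, each contained in a block $\beta(P)$. For either sign and any $r\in\mathbb Z_p$,*
$$\operatorname{def}(S,y^\pm)=O_p\Big(K^{-1/2}+\operatorname{avg}_P\operatorname{def}\big(P,y_{g^\pm(\beta(P))+r}\big)\Big).$$

*Proof.* Relabel so that $r=0$. Put $w=\sqrt K\,b$ and $\nu=\nu^\pm$, and measure $x$ from the corner of $S$. Let $\mu_g=y_g/y^+$ for the sign $+$, and $\mu_g=y^-/y_g$ for the sign $-$. These numbers have mean $1$. Hence there is a continuous periodic function $\zeta=O_p(w)$ with slope $\mu_{i\bmod p}-1$ on $[iw,(i+1)w]$.

Let $\chi$ be a cutoff in $S$ with slope $O(1/w)$, equal to $0$ within distance $2$ of the faces and to $1$ beyond distance $2w$. Start from the following test pair:

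- for the sign $-$, take $u=\chi\,\zeta(\nu\cdot x)$ and $\tau=0$;
- for the sign $+$, take $u=0$ and $\tau=\operatorname{curl}\big(\chi\,\zeta(\nu\cdot x)(\xi\nu^\top-\nu\xi^\top)\big)$.

Both $\nabla u$ and $\tau$ are $O_p(1)$ pointwise. Call a block regular if, on its $2$-neighborhood, $\chi=1$ and $\lfloor\nu\cdot x/w\rfloor$ is constant. The irregular blocks form a fraction $O(K^{-1/2})$, and each label occupies a fraction $1/p+O_p(K^{-1/2})$.

On edges touching a regular block with label $g$, the pair $(\xi+\nabla u,\xi+\tau)$ equals $(\mu_g\xi,\xi)$ for the sign $-$, and $(\xi,\mu_g\xi)$ for the sign $+$. In each such block, add the optimal test pairs of its cubes $P$, scaled by the same factors. Up to the stated error, the two energies are then
$$\big(\operatorname{avg}\mu_g^2y_g,\;\operatorname{avg}1/y_g\big)=(y^-,1/y^-)\quad\text{or}\quad\big(\operatorname{avg}y_g,\;\operatorname{avg}\mu_g^2/y_g\big)=(y^+,1/y^+),$$
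respectively. ∎

### C. Proof of Theorem 1

Since $\epsilon<\epsilon_*$, there are a prime $p$ and values $y_g\in\{\lambda_0,\lambda_1\}$ with $y^+-y^->2\epsilon$. Choose $K$ large and then $c$ large, in terms of these data. Put $t=cCD$ and suppose that $n\ge F_{D+1}(t^3)$.

**Step 1: a neglected scale.** Apply Lemma 3 with $i=1$, and also make the output a hub. Then $n\ge F_1(M^3)$, at most $N/c$ inputs are dead, and the set $H$ of hubs satisfies $|H|\le2CN/F_1(M^3)$.

Call a non-hub node with a wire into a hub a *feeder*. Join two live inputs if they lie in the support of a common feeder. This graph has at most $CNM^2/2$ edges. Kill its vertices of degree above $M^3$. There are at most $CN/M\le N/c$ of them.

Say that an edge has scale $j$ if its ends lie in the same dyadic cube of side $K^{j+1}$ but in different cubes of side $K^j$. Some scale $0\le j<M^3$ has at most $CN/(2M)$ edges. Kill their ends, and use blocks of side $b=K^j$.

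Color the tiles with $q=(Kb)^dM^3+1$ colors so that distinct tiles joined by a surviving edge have different colors. The support of each feeder now meets at most one block of each color.

**Step 2: a family of inputs.** Put $m=3p^{2q}|H|$. Apply Lemma 5 to the tiles of each color. For $z\in(\mathbb S^{2m-1})^q$ and a labeling $g$ of the blocks, define the field $a(z,g)$ as follows. On the live sites of a block $\beta$, in a tile $S$ of color $i$, it equals $\psi_S(\omega^{g(\beta)}z_i)$.

Each feeder $u$ has two types $r^\pm(u)\in\mathbb Z_p^q$. The $i$th entry is $g^\pm(\beta)$ if the support of $u$ meets a block $\beta$ of color $i$, and is $0$ otherwise. Thus
$$a(z,g^\pm)=a(r^\pm(u)\cdot z,\,0)\quad\text{on the support of }u.\tag{8}$$

On the input $a(z,0)$, let $\Phi_{w,\pm,r}(z)$ be the total contribution to the hub $w$ from feeders with $r^\pm(u)=r$. Let $\Phi(z)$ list these partial sums together with all hub values. It has $|H|(2p^q+1)$ coordinates.

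For each coordinate, take the nontrivial Fourier coefficients of $r\mapsto\Phi(r\cdot z)$ on $\mathbb Z_p^q$. These are fewer than $m$ functions of $z$, of the kind required in Lemma 4. Hence there is $z$ with
$$\Phi(r\cdot z)=\Phi(z)\quad\text{for all }r.\tag{9}$$

**Step 3: equal outputs.** We claim that every hub has the same value on $a(z,g^\pm)$ as on $a(z,0)$. Suppose this holds in the layers below a hub $w$. By (9), the lower hubs also have those values on every $a(r\cdot z,0)$. By (8), a feeder of $w$ of type $r$ therefore has the same value on $a(z,g^\pm)$ as on $a(r\cdot z,0)$. The feeders of $w$ thus contribute
$$\sum_r\Phi_{w,\pm,r}(r\cdot z)=\sum_r\Phi_{w,\pm,r}(z),$$
which is their contribution on $a(z,0)$. This proves the claim. In particular, $a(z,g^+)$ and $a(z,g^-)$ give the same output.

**Step 4: different conductances.** At most $3N/c$ sites are dead. The tiles without a phase contain at most
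$$2mq(Kb)^d\le12\,q\,p^{2q}(Kb)^d\,\frac{CN}{F_1(M^3)}\le\frac Nc$$
sites. The last inequality holds for large $c$, because $cC\le M$, the prefactor is at most doubly exponential in $O(M^3)$, and $F_1(M^3)$ is a tower of height $M^3$.

Apply Lemma 6, with single sites as the cubes $P$, and then (7). We get
$$A_{\rm eff}(a(z,g^\pm))=y^\pm+O_p(K^{-1/2}+1/c).$$
These two values differ by more than $2\epsilon$, a contradiction. Hence $n<F_{D+1}((cCD)^3)$.

Finally, if $D\le\alpha(n)-3$ and $n$ is large, then (4) gives $n<F_{\alpha(n)-1}(2)$. This contradicts the definition of $\alpha$. ∎

### D. Proof of Theorem 2

From now on $p=2$. We use the following topological fact.

**(T)** *If $f$ is a continuous map from a compact metric space to $\mathbb R^s$, there is a continuous map to $\mathbb R^{2s+1}$ whose nonempty fibers are exactly the connected components of the fibers of $f$.*

Indeed, by the monotone–light factorization [17], the space of these components is compact and metrizable, and it maps to $\mathbb R^s$ with totally disconnected fibers. By Hurewicz's theorem on dimension-lowering maps, it has dimension at most $s$. By the Menger–Nöbeling theorem, it embeds in $\mathbb R^{2s+1}$ [18].

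**Lemma 7.** *Let $c$ be large in terms of $K$, and let $D\ge1$. Consider a $C$-local network with inputs in $[-1,1]$ and semialgebraic functions. Suppose $n\ge T:=F_{D+1}((cCD)^3)$. Then there are powers of two $b$ and $\ell\ge\max(Kb,c)$, with $C\ell^d\le T$, and for each dyadic cube $Q$ of side $\ell$ (a cell) a continuous semialgebraic path $\gamma_Q:[-1,1]\to[-1,1]^Q$, such that:*

1. *On the input $(\gamma_Q(s_Q))_Q$, each node in layers $0,\dots,D$ depends only on the parameter $s_Q$ of the cell in which it is placed.*
2. *There are phases $r_S\in\mathbb Z_2$ such that, outside $O(N/c)$ sites in total, $\gamma_Q(\pm1)$ equals $(-1)^{g^\pm(\beta)+r_S}$ on each block $\beta$ of each tile $S\subset Q$. The implied constant is absolute.*

*Proof.* We consider only layers $0,\dots,D$.

**Step 1: separating the blocks.** Apply Lemma 3 with $i=1$ and $t=cCD$. Put
$$b=2^{M^2},\qquad R=M(Kb)^d,\qquad\ell=2^R .$$
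For large $c$ we have $C\ell^d\le F_1(M^3)\le T$.

Kill the supports of all non-hubs in the sets $\partial\beta$, where $\beta$ ranges over the blocks. By (3), this costs at most $M\cdot CN/M^2\le N/c$ inputs. A hub-free path from a live input can no longer leave its block. So the support of each non-hub lies in the block where that node is placed.

Next, for each cell $Q$, kill the inputs in $\partial Q$ and make its other members hubs. At most $3N/c$ inputs are now dead. Let $H_Q$ consist of the hubs that are placed in $Q$ or belong to $\partial Q$. By (3) and the fan-in bound in Lemma 3,
$$\sum_Q|H_Q|\le3CN/R .$$

Call a node *ordinary* if it is neither a hub nor a dead input. An ordinary node placed in $Q$ is not in $\partial Q$. It is therefore a function of the live inputs of its block and the values $v_Q$ of the hubs in $H_Q$. For the same reason, every hub that it feeds is in $H_Q$.

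**Step 2: fixing the hubs.** Put $m_Q=10|H_Q|+2$. Apply Lemma 5 to the tiles of $Q$, with $y_g=(-1)^g$. A point $z_Q\in\mathbb S^{2m_Q-1}$ assigns the value $\psi_S(z_Q)$ to the live sites of each tile $S\subset Q$.

The *class* of a block is the pair $\iota=(g^+(\beta),g^-(\beta))\in\mathbb Z_2^2$. Treat $v_Q$ as a free variable. For $w\in H_Q$, let $\Phi_{Q,w,\iota}(z_Q,v_Q)$ be the total contribution to $w$ from ordinary nodes placed in blocks of $Q$ of class $\iota$. It involves only hubs in layers below $w$. Let $\Phi_Q$ be the vector of these $4|H_Q|$ partial sums.

For $z=(z_Q)_Q$, define hub values $v(z)$ layer by layer. Use the equations of the network, but replace each partial sum by its average over $z_Q$ and $-z_Q$. Then $v$ is continuous and is unchanged when any one $z_Q$ changes sign.

Apply (T) to the map $(z_Q,v_Q)\mapsto(\Phi_Q(z_Q,v_Q),v_Q)$, with $v_Q$ in a compact box containing all values $v_Q(z)$. This gives a map $\Theta_Q$ into $\mathbb R^{m_Q-1}$. The function
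$$z\mapsto\Theta_Q(z_Q,v_Q(z))-\Theta_Q(-z_Q,v_Q(z))$$
is odd in $z_Q$ and even in each other variable. By Lemma 4, these functions vanish for all $Q$ at a common point $z$. Fix this $z$ and put $v=v(z)$.

The points $z_Q$ and $-z_Q$ lie in the same component of a fiber of $\Phi_Q(\cdot,v_Q)$. Components of semialgebraic sets are semialgebraically path connected [19]. So there is a semialgebraic path $z_Q(s)$ in that fiber with $z_Q(\pm1)=\pm z_Q$.

**Step 3: the paths.** Define $\gamma_Q(s)$ by filling the live sites of each block from the following point of the sphere.

| class | $(0,0)$ | $(1,1)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|
| point | $z_Q$ | $-z_Q$ | $z_Q(s)$ | $z_Q(-s)$ |

Each partial sum involves only one class, and all four points lie in the same fiber. Given the hub values $v$, every partial sum therefore equals the average that was used to define $v$. By induction on layers, the true hub values equal $v$ for every choice of $(s_Q)_Q$. This proves part 1.

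At $s=\pm1$, the block $\beta$ is filled from $(-1)^{g^\pm(\beta)}z_Q$. So part 2 holds outside the dead sites and the tiles without a phase. Those tiles contain at most $\sum_Q2m_Q(Kb)^d\le64CN/M\le64N/c$ sites. ∎

**Proof of Theorem 2.** Put $D=\alpha(n)-4$, and suppose the depth is at most $kD$. We may put the output in layer $kD$. Approximate all functions of the network by piecewise linear ones, keeping the error below $\epsilon'=(\epsilon+\epsilon_k)/2$. Rescale the inputs so that $+1$ stands for $\lambda_1$ and $-1$ for $\lambda_0$. Choose $K$ large and then $c$ large, in terms of $k$ and $\epsilon$.

*Coarsening.* Apply Lemma 7. In each cell $Q$, merge the nodes of layers $0,\dots,D$ into one new input $s_Q$. By part 1, their values are functions of $s_Q$, which we absorb into the outgoing wires. This gives a semialgebraic network on the grid of cells, with $D$ fewer layers. Merging within a cell does not enlarge the sets $\partial Q'$ of larger cubes. So the new network is $C\ell^d$-local.

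We repeat this $k$ times, and must check that the grid stays large enough. After $j$ rounds, the locality constant is $C_j=C(\ell_1\cdots\ell_j)^d$ and the grid has side at least $n/C_j$. Put $t_0=cCD$ and $t_{j+1}=F_{D+1}^{\circ3}(t_j)$. If $C_j\le t_j$, the next threshold in Lemma 7 satisfies
$$T_j\le F_{D+1}(t_j^6)\le F_{D+1}^{\circ2}(t_j).$$
Hence $C_{j+1}\le C_jT_j\le t_{j+1}$. It therefore suffices that $n\ge t_k$. For large $n$, this follows from (4):
$$t_k\le F_{D+2}(t_0)\le F_{D+3}(2)<n .$$

After round $k$, the output depends on the parameter of a single cell. The final grid has side at least $\ell_k^{d-1}\ge c$.

*Conductances.* Let $Y_0^+=\lambda_1$ and $Y_0^-=\lambda_0$. Let $Y_{j+1}^+$ and $Y_{j+1}^-$ be the arithmetic and harmonic means of $Y_j^+$ and $Y_j^-$. Their product stays equal to $\lambda_0\lambda_1$. The ratio $(Y_j^+-\sqrt{\lambda_0\lambda_1})/(Y_j^++\sqrt{\lambda_0\lambda_1})$ starts at $\rho$ and is squared at each step. It follows that $Y_k^+-Y_k^-=2\epsilon_k$.

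A site of the $j$th grid is a dyadic cube $Q\subset\Lambda$, and its parameter values $\pm1$ determine two coefficient fields on $Q$. Let $\eta_j$ be the average over $Q$ of the larger of their defects, taken relative to $Y_j^\pm$ respectively. Then $\eta_0=0$. Lemma 6 and part 2 of Lemma 7 give
$$\eta_{j+1}=O(\eta_j+K^{-1/2}+1/c).$$
Thus $\eta_k=O_k(K^{-1/2}+1/c)$.

Now compare two inputs. In the first, all final parameters equal $+1$. In the second, all equal $-1$ except the one on which the output depends, which stays at $+1$. The outputs agree. By (7), the conductances differ by at least $2\epsilon_k-O_k(K^{-1/2}+1/c)$, which exceeds $2\epsilon'$. This contradicts the error bound. ∎
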